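\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\av}{av}

\title{Sharp gain and excitation conditions for bearing-based formation control of a leader-follower structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the gains and the excitation required by the leader-follower controller of Tang, Cunha, Hamel and Silvestre, which steers double integrators in $\mathbb R^3$ using bearings and relative velocities. The sensing graph is acyclic with a spanning tree, and the desired distances between neighbors are bounded away from zero. The controller exponentially stabilizes all persistently exciting formations if and only if $k_{p_i}\le m_ik_{d_i}^2$ for every follower $i$, where $m_i$ is its number of neighbors. When these inequalities are strict, convergence does not require persistence of excitation. On a tree, global asymptotic stability holds if and only if the excitation level of every follower has a divergent integral. This criterion fails on every other leader-follower graph. There, levels of at least $K/t$ suffice when $K$ is large, whereas a slowly expanding formation with levels of at least $c/t$, for some $c>0$, has unbounded errors. Absence of collisions is not assumed: convergence is proved for all generalized solutions, and point agents avoid collisions and occlusions from almost every initial state.
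\end{abstract}

\section{Introduction}
Formation controllers are usually grouped by the quantities that the agents sense, such as positions, displacements or distances \citep{oh}. Bearings are an attractive alternative because a camera can supply them. For static formations, bearing rigidity leads to convergence up to translation and scale, both on undirected graphs \citep{zhao} and on leader-first follower (LFF) graphs \citep{trinh}.

The scale can be recovered when the desired bearings move. \citet[Theorem 2]{tang21} proved that a memoryless law with constant gains exponentially stabilizes the shape and scale of a leader-follower formation of double integrators. Their theorem assumes that the desired formation is bearing persistently exciting (PE), that collisions and occlusions do not occur, and that
\begin{equation}\label{eq:old}
k_{d_i}>\frac1{m_i},\qquad k_{p_i}<\frac4{m_i}-\frac4{k_{d_i}^2m_i^3}.
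\end{equation}
Later work covers undirected graphs \citep{tang22}, replaces velocity measurements by observers and communication \citep{tang24}, and treats quadrotors with a collision avoidance term \citep{quad}. Most recently, \citet{bouazza} used a Riccati matrix gain to assign the convergence rate. All of these works rely on PE. The last one also keeps the no-collision assumption, and its Proposition 2 states the constant-gain result under \eqref{eq:old}. Weaker excitation has been studied for linear gradient systems by \citet{barabanov}, who give separate necessary conditions and sufficient conditions, and for consensus and flocking by \citet{cicolani}.

In this paper, we keep the controller of \citet{tang21} and find out how far each hypothesis can be weakened. Assuming that the desired distances between neighbors are bounded away from zero, we obtain the following.

\emph{i)} The gains that give exponential stability for all bearing PE formations are exactly those with $k_{p_i}\le m_ik_{d_i}^2$. For these gains the exponent can be chosen independently of the initial error and of the depth of the graph. PE is necessary for exponential stability (Theorem \ref{thm:gain}).

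\emph{ii)} On a tree, and for $k_{p_i}<m_ik_{d_i}^2$, global asymptotic stability is equivalent to $\int_0^\infty\mu_i=\infty$ for all followers. Here $\mu_i(t)$ is the smallest eigenvalue of the windowed matrix in the PE condition, so that PE means $\inf_t\mu_i>0$ (Theorem \ref{thm:tree}).

\emph{iii)} Trees are the only leader-follower graphs on which this equivalence holds for all desired formations, bounded or not. On every other graph, for the same gains, the critical excitation level has order $1/t$ (Theorem \ref{thm:general}).

None of these results assumes the absence of collisions. They concern constant gains, so they do not offer the rate assignment of \citet{bouazza}, but they establish convergence for formations outside the PE framework. The main tool is an energy estimate in which a follower with a single neighbor is disturbed only by that neighbor's velocity error. On a tree this error is square integrable, however slowly the positions converge.

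Section \ref{sec:pre} fixes the notation and Section \ref{sec:ce} defines the weaker excitation condition. Section \ref{sec:control} contains the stability results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:conc} concludes. Technical proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}
For $y$ in the unit sphere $\mathbb S^2\subset\mathbb R^3$, put $\pi_y=I-yy^\top$. The sine of the angle between two directions is
\[
\rho(y,y'):=\|y\times y'\|=\|\pi_yy'\|=\|\pi_y-\pi_{y'}\|,
\]
and the last expression shows that $\rho$ obeys the triangle inequality. We write $\hat n=(0,0,1)^\top$, and $[\hat n]_\times$ for the matrix of $v\mapsto\hat n\times v$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the graph, the gains, and the numbers $T$ and $r$ introduced below.

\subsection{Graph theory}
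The agents $1,\dots,n$, $n\ge2$, are the vertices of a digraph. Agent $i$ senses the agents in $\mathcal N_i$, and $m_i=|\mathcal N_i|$. Following \citet{tang21}, the digraph has a \emph{leader-follower structure} if it is acyclic and has a directed spanning tree. The agents can then be numbered so that $\mathcal N_1=\varnothing$ and $\varnothing\ne\mathcal N_i\subseteq\{1,\dots,i-1\}$ for the followers $i\ge2$. The structure is \emph{minimal}, or a tree, if $m_i=1$ for all followers. We abbreviate $\frac1{m_i}\sum_{j\in\mathcal N_i}$ to $\av_j$.

\subsection{Persistence of excitation}
A positive semi-definite matrix function $M$ is PE if, for some $T,\underline\mu>0$, one has $\frac1T\int_t^{t+T}M\ge\underline\mu I$ for all $t\ge0$. The property then holds for every longer window, with another $\underline\mu$.

\section{Cumulatively exciting leader-follower formations}\label{sec:ce}
Let $p_i\in\mathbb R^3$ be the position of agent $i$, and let $p_{ij}=p_j-p_i$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. Desired quantities carry a star. Fix $T>0$ and define the \emph{excitation level} $\mu_i$ of follower $i$ by
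\[
M_i(t)=\av_j\pi_{g^*_{ij}(t)},\qquad
\mu_i(t)=\lambda_{\min}\Big(\frac1T\int_t^{t+T}M_i(\tau)\,d\tau\Big).
\]
The function $\mu_i$ is Lipschitz and takes values in $[0,1]$.

\begin{definition}
The desired formation is \emph{bearing PE} if every $M_i$ is PE. It is \emph{cumulatively exciting} if $\int_0^\infty\mu_i=\infty$ for every follower.
\end{definition}

The first notion is that of \citet{tang21}. The second allows the excitation to fade, or to pause for longer and longer periods. By Lemma \ref{lem:axis} in the appendix, it does not depend on $T$. The next lemma shows that both parallax and motion contribute to $\mu_i$.

\begin{lemma}\label{lem:mu}
For $j,l\in\mathcal N_i$, possibly equal, and $h\in\{0,T/2\}$,
\[
\mu_i(t)\ge\frac1{4m_iT}\int_t^{t+T/2}\rho\big(g^*_{ij}(\tau),g^*_{il}(\tau+h)\big)^2d\tau .
\]
\end{lemma}
\begin{proof}
For any $y\in\mathbb S^2$, the triangle inequality bounds the integrand by $2m_i\,y^\top(M_i(\tau)+M_i(\tau+h))y$. Integrate, taking for $y$ an eigenvector associated with $\mu_i(t)$.
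\end{proof}

\section{Bearing formation control}\label{sec:control}
The agents obey $\dot p_i=v_i$, $\dot v_i=u_i$. With $u_i^*=\ddot p_i^*$ and $\tilde v_{ij}=\dot p_{ij}-\dot p_{ij}^*$, the law of \citet{tang21} is
\begin{equation}\label{eq:law}
u_i=u_i^*+\sum_{j\in\mathcal N_i}\big[-k_{p_i}\pi_{g_{ij}}p_{ij}^*+k_{d_i}\tilde v_{ij}\big],\qquad k_{p_i},k_{d_i}>0 .
\end{equation}
Two assumptions are in force throughout.

\begin{assumption}\label{ass:graph}
The sensing graph has a leader-follower structure.
\end{assumption}
\begin{assumption}\label{ass:des}
The desired positions are $C^2$, and there is $r>0$ such that $\|p_{ij}^*(t)\|\ge r$ for all $j\in\mathcal N_i$ and $t\ge0$.
\end{assumption}

The proof in \citet{tang21} also uses such a lower bound. We need no upper bound on the desired distances, velocities or accelerations.

To allow collisions, we call a trajectory a \emph{solution} if it satisfies \eqref{eq:law} almost everywhere with $\pi_{g_{ij}}$ replaced by a measurable symmetric matrix $\Pi_{ij}(t)$, where $0\le\Pi_{ij}\le I$ and $\Pi_{ij}=\pi_{g_{ij}}$ whenever $p_{ij}\ne0$. This includes all Filippov solutions. Put
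\[
e_i=p_{1i}-p_{1i}^*,\qquad \bar e_i=\av_je_j,\qquad a_i=m_ik_{d_i},\qquad \kappa_i=\frac{k_{p_i}}{m_ik_{d_i}^2},
\]
so that $e_1=0$ and $e_i-e_j=p_{ij}^*-p_{ij}$. Since $\Pi_{ij}p_{ij}=0$, the closed loop is
\begin{equation}\label{eq:loop}
\ddot e_i=-a_i(\dot e_i-\dot{\bar e}_i)-a_i^2\kappa_if_i,\qquad
f_i=\av_jf_{ij},\qquad f_{ij}=\Pi_{ij}p_{ij}^*=\Pi_{ij}(e_i-e_j).
\end{equation}
The state is $x=(e_i,\dot e_i)_{i\ge2}$. Its norm is equivalent to that of the position and velocity errors on the edges, and $\|\dot x\|\le C\|x\|$. The same growth bound holds for the subsystem of the agents preceding $i$. If these agents have zero error at one time, they therefore have zero error at all times, and we call follower $i$ \emph{unforced}.

\begin{proposition}\label{prop:sol}
Through every state at every time there passes a solution defined on $[0,\infty)$. For almost every $x(0)$ the solution is unique, no two agents ever coincide, and no agent ever lies on the segment joining two others.
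\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

The origin is \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and every solution tends to it. It is \emph{exponentially stable} (ES) if there are $R,C_R,\beta>0$ such that
\begin{equation}\label{eq:es}
\|x(t)\|\le C_R\,e^{-\beta(t-t_0)}\|x(t_0)\|\quad\text{whenever } t\ge t_0\ge0,\ \|x(t_0)\|\le R .
\end{equation}

\begin{problem}
Under Assumptions \ref{ass:graph} and \ref{ass:des}, find sharp conditions on the gains and on the excitation levels for the origin of \eqref{eq:loop} to be ES or GAS.
\end{problem}

\subsection{Stability and convergence of one follower}
Fix a follower $i$, whose index is dropped when no confusion can arise. Define
\begin{gather*}
z=e_i-\bar e,\qquad \nu=\dot e_i/a,\qquad w=z+\nu,\qquad V=\|w\|^2+\|\nu\|^2,\\
q^2=\av_j\,(e_i-e_j)^\top\Pi_{ij}(e_i-e_j),\qquad
\delta^2=\|\dot{\bar e}\|^2+\av_j\|e_j-\bar e\|^2,
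\end{gather*}
with $q,\delta\ge0$. The function $V$ is a quadratic storage function of the kind used in the circle criterion \citep{khalil}, and $\delta$ measures the disturbance coming from the neighbors. By \eqref{eq:loop},
\begin{equation}\label{eq:zvw}
\dot z=a\nu-\dot{\bar e},\qquad \dot\nu=-a(\nu+\kappa f)+\dot{\bar e},\qquad \dot w=-a\kappa f .
\end{equation}
Moreover $\|f\|^2\le\av_j\|f_{ij}\|^2\le q^2$ and $q\le\|z\|+\delta\le\sqrt{2V}+\delta$. The change of variables is triangular, so $\sum_iV_i$ is equivalent to $\|x\|^2$, and
\begin{equation}\label{eq:delta}
\delta_i^2\le C\sum_{2\le k<i}V_k,\qquad\qquad \delta_i=\|\dot e_j\|\ \text{ if }\mathcal N_i=\{j\}.
\end{equation}
The constants in the four lemmas of this subsection do not depend on the graph or on the gains of the other agents.

\begin{lemma}\label{lem:energy}
Let $D=\kappa q^2+2\kappa\nu^\top f+\|\nu\|^2$. Then
\begin{equation}\label{eq:energy}
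|\dot V+2aD|\le C(q+\|\nu\|)\delta\le C(\sqrt V+\delta)\delta .
\end{equation}
If $\kappa\le1$, then
\begin{equation}\label{eq:D}
D\ge\|\nu+\kappa f\|^2,\qquad D\ge\kappa(q-\|\nu\|)^2+(1-\kappa)\|\nu\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:zvw}, $\dot V=-2a\kappa(z+2\nu)^\top f-2a\|\nu\|^2+2\nu^\top\dot{\bar e}$. Writing $z=(e_i-e_j)+(e_j-\bar e)$ gives $z^\top f=q^2+\av_j(e_j-\bar e)^\top f_{ij}$. The last term is at most $q\delta$ in absolute value, which proves \eqref{eq:energy}. Both inequalities in \eqref{eq:D} follow from $\|f\|\le q$.
\end{proof}

The next estimate combines the exchange of actual and desired bearings used by \citet{tang21} with a window argument as in \citet{loria}. Saturating the position error makes it valid for errors of any size.

\begin{lemma}\label{lem:obs}
Along every solution,
\begin{equation}\label{eq:obs}
\mu(t)\min\{V(t),1\}\le C\int_t^{t+T}\big(q^2+\|\nu\|^2+\delta^2\big)d\tau .
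\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma(\xi)=\min\{1,r/\|\xi\|\}\,\xi$ be the projection onto the ball of radius $r$, which is 1-Lipschitz. We first show that
\begin{equation}\label{eq:swap}
\|\pi_{g_{ij}^*}\sigma(e_i-e_j)\|\le2\|f_{ij}\| .
\end{equation}
Put $\xi=e_i-e_j=p_{ij}^*-p_{ij}$. If $p_{ij}=0$, the left side vanishes. Otherwise
\[
\|f_{ij}\|=\frac{\|p_{ij}\times p_{ij}^*\|}{\|p_{ij}\|}
=\frac{\|p_{ij}^*\|}{\|p_{ij}\|}\|\pi_{g_{ij}^*}\xi\|\ge\frac r{r+\|\xi\|}\|\pi_{g_{ij}^*}\xi\|,
\]
which gives \eqref{eq:swap}.

Let $J$ be the integral in \eqref{eq:obs}. By \eqref{eq:zvw} and the Cauchy--Schwarz inequality,
$\|z(\tau)-z(t)\|^2+\|\nu(\tau)-\nu(t)\|^2\le CJ$ for $\tau\in[t,t+T]$. Hence $\|\nu(t)\|^2\le CJ$. By \eqref{eq:swap},
\[
\|\pi_{g_{ij}^*(\tau)}\sigma(z(t))\|\le2\|f_{ij}(\tau)\|+\|z(t)-z(\tau)\|+\|e_j(\tau)-\bar e(\tau)\| .
\]
Squaring, averaging over $j$ and integrating yields $\mu(t)\min\{\|z(t)\|^2,r^2\}\le CJ$. The claim follows because $V\le2\|z\|^2+3\|\nu\|^2$ and $\mu\le1$.
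\end{proof}

\begin{lemma}\label{lem:strict}
Let $\kappa<1$. There is $c_0\in(0,1)$ such that
\begin{align}
\dot V&\le-c(q^2+\|\nu\|^2)+C\delta^2,\label{eq:diss}\\
V(t+T)&\le V(t)-c_0\,\mu(t)\min\{V(t),1\}+C\int_t^{t+T}\delta^2,\label{eq:step}\\
\sup_{t\ge0}V(t)+\int_0^\infty(q^2+\|\nu\|^2)&\le C\Big(V(0)+\int_0^\infty\delta^2\Big).\label{eq:L2}
\end{align}
If $\int_0^\infty\delta^2<\infty$ and $\int_0^\infty\mu=\infty$, then $V(t)\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:D}, $D\ge c(q^2+\|\nu\|^2)$, so \eqref{eq:energy} and Young's inequality give \eqref{eq:diss}. Integration gives \eqref{eq:L2} and, together with \eqref{eq:obs}, also \eqref{eq:step}. If $\delta\in L^2$, then $V(t)-C\int_0^t\delta^2$ is nonincreasing and bounded below, so $V$ has a limit. Integrating \eqref{eq:obs} over $t$ and using \eqref{eq:L2} gives $\int_0^\infty\mu\min\{V,1\}<\infty$. The limit is therefore zero when $\int_0^\infty\mu=\infty$.
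\end{proof}

At $\kappa=1$ the dissipation $D$ no longer bounds the velocity error. It still bounds the acceleration error, and under PE this is enough.

\begin{lemma}\label{lem:crit}
Let $\kappa\le1$, $\mu\ge\underline\mu>0$ and $B\ge1$. There are $\ell\ge T$, $\theta\in(0,1)$ and $C$, depending only on $a,\kappa,r,T,\underline\mu,B$, such that $V(t)\le B$ implies
\[
V(t+\ell)\le\theta V(t)+C\Delta,\qquad \max_{[t,t+\ell]}V\le C(V(t)+\Delta),\qquad \Delta:=\int_t^{t+\ell}\delta^2 .
\]
\end{lemma}
\begin{proof}
Put $J=\Delta+\int_t^{t+\ell}D$. Until $\ell\ge T$ is chosen, constants are independent of it. By \eqref{eq:zvw} and \eqref{eq:D}, $\|\dot\nu\|\le a\sqrt D+\delta$, so $\|\nu(\tau)-\nu(t)\|^2\le C\ell J$ on $[t,t+\ell]$. Integrating $\dot z=a\nu-\dot{\bar e}$ over this interval then gives
\[
\|\nu(t)\|^2\le C\ell^{-2}\big(V(t)+V(t+\ell)\big)+C\ell J .
\]
By \eqref{eq:D}, $q^2\le C(D+\|\nu\|^2)$. Since $V(t)\le B\min\{V(t),1\}$, Lemma \ref{lem:obs} gives $V(t)\le C(\|\nu(t)\|^2+\ell J)$. We can therefore fix $\ell$, and then $N\ge1$, so that
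\begin{equation}\label{eq:quarter}
V(t)\le\tfrac14\big(V(t)+V(t+\ell)\big)+2aNJ .
\end{equation}
As $D\ge0$, \eqref{eq:energy} gives $\dot V\le C(V+\delta^2)$, and Gronwall's inequality proves the bound on the maximum. Inserting that bound in \eqref{eq:energy} yields
\[
2aJ\le V(t)-V(t+\ell)+C\big(\sqrt{V(t)\Delta}+\Delta\big)\le\Big(1+\frac1{4N}\Big)V(t)-V(t+\ell)+C\Delta .
\]
With \eqref{eq:quarter}, this gives $(N-\frac14)V(t+\ell)\le(N-\frac12)V(t)+C\Delta$.
\end{proof}

\subsection{The $n$-agent system under persistent excitation}
\begin{theorem}\label{thm:gain}
Consider the closed loop \eqref{eq:loop} under Assumptions \ref{ass:graph} and \ref{ass:des}.
\begin{enumerate}
\item[(a)] Suppose that $k_{p_i}\le m_ik_{d_i}^2$ and $\mu_i(t)\ge\underline\mu>0$ for all followers and all $t$. There are $\beta_i>0$, depending only on $a_i,\kappa_i,r,T,\underline\mu$, such that \eqref{eq:es} holds for every $R>0$ and every $0<\beta<\min_i\beta_i$, with a suitable $C_R$.
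\item[(b)] For any positive gains, if the origin is ES, then the desired formation is bearing PE.
\item[(c)] If $k_{p_i}>m_ik_{d_i}^2$ for some follower, then the origin is unstable for some bearing PE formation that rotates rigidly at constant speed.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\|x(t_0)\|\le R$. Here constants may also depend on $R$, $\underline\mu$ and the exponents. Suppose that $\delta_i(t)\le C\|x(t_0)\|e^{-\lambda(t-t_0)}$ for some $\lambda>0$, which is true for $i=2$ because $\delta_2=0$. Integrating $\dot V_i\le C(\sqrt{V_i}+\delta_i)\delta_i$ gives $\sup_{t\ge t_0}V_i\le C\|x(t_0)\|^2$. Thus Lemma \ref{lem:crit} applies at all the times $t_0+k\ell$ with the same $B$. Iterating it gives
\[
\sqrt{V_i(t)}\le C\|x(t_0)\|e^{-\lambda'(t-t_0)}
\quad\text{whenever } 0<\lambda'\le\lambda,\quad \lambda'<\frac{\ln(1/\theta)}{2\ell}.
\]
By \eqref{eq:delta} and induction on $i$, \eqref{eq:es} holds for every $R$ with an exponent depending on $R$.

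Let $\beta_i$ be the value of $\ln(1/\theta)/(2\ell)$ for $B=1$. For a sufficiently small radius $R_0$, all $V_i$ remain below $1$, and the induction runs with $\lambda=\lambda'=\beta$. For any other $R$, the first estimate brings $x$ into the ball of radius $R_0$ within a time independent of $t_0$. Combining the two estimates proves (a).

(b) For an unforced follower, $z=e_i$ satisfies
\begin{equation}\label{eq:unforced}
\ddot z+a\dot z+a^2\kappa\av_j\pi_{g_{ij}}z=0,\qquad g_{ij}=\frac{p_{ij}^*-z}{\|p_{ij}^*-z\|},
\end{equation}
which is smooth in $z$ for $\|z\|<r$. Differentiation with respect to the initial state transfers \eqref{eq:es} to the linearization $\ddot\zeta+a\dot\zeta+a^2\kappa M_i\zeta=0$. Hence there is $\ell$ such that $\zeta(t)=y\in\mathbb S^2$ and $\dot\zeta(t)=0$ imply $\|\zeta(t+\ell)\|\le\frac12$. The difference $\zeta-y$ solves the same linear equation with zero initial data and forcing $-a^2\kappa M_iy$. Since $0\le M_i\le I$, Gronwall's inequality gives
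\[
\tfrac14\le\|\zeta(t+\ell)-y\|^2\le C_\ell\int_t^{t+\ell}\|M_iy\|^2\le C_\ell\int_t^{t+\ell}y^\top M_iy ,
\]
with $C_\ell$ independent of $t$ and $y$. So $M_i$ is PE.

(c) Let $\kappa=\kappa_i>1$, $0<\omega<a\sqrt{\kappa-1}$, $\Omega=\omega[\hat n]_\times$, and $p_k^*(t)=e^{t\Omega}p_k^0$ for all $k$. In the variable $e^{-t\Omega}z$, equation \eqref{eq:unforced} is autonomous. Its linearization has the monic characteristic polynomial
\[
\chi(\lambda)=\det\big((\lambda I+\Omega)^2+a(\lambda I+\Omega)+a^2\kappa M_i(0)\big).
\]
For $p_k^0=(k,0,0)^\top$ we have $M_i(0)=\operatorname{diag}(0,1,1)$, and
\[
\chi(0)=a^2\kappa\,\omega^2\big(\omega^2-a^2(\kappa-1)\big)<0 .
\]
Thus $\chi$ has a positive root, and the origin is unstable by Lyapunov's indirect method. No edge is parallel to $\hat n$, so the formation is bearing PE by Lemma \ref{lem:mu} with $j=l$, $h=T/2$ and $T$ small. Both properties persist under small changes of the $p_k^0$, so the agents need not be collinear.
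\end{proof}

\begin{remark}
Condition \eqref{eq:old} reads $a_i>1$ and $\kappa_i<4(a_i^2-1)/a_i^4$. It implies $\kappa_i<1$ and never allows $k_{p_i}\ge4/m_i$, whereas Theorem \ref{thm:gain} allows any $k_{p_i}$ given enough damping. For followers with equal unforced rates, the rate bound of \citet{tang21} is halved at each level of the graph. The exponent in (a) has no such loss, although $C_R$ does depend on the graph.
\end{remark}

\subsection{The $n$-agent system without persistent excitation}
We begin with a lower bound on the errors.

\begin{lemma}\label{lem:lower}
Suppose that $\mu_i(t)\to0$, and that $\kappa_i\le1$ or $\int_0^\infty\mu_i<\infty$. There are solutions with arbitrarily small $\|x(0)\|$ such that
\[
\liminf_{t\to\infty}\ \|x(t)\|\exp\Big(C\int_0^t\mu_i\Big)>0 .
\]
\end{lemma}
\begin{proof}
Take the path $y$ given by Lemma \ref{lem:axis}. Since $\mu_i\to0$, it satisfies the hypotheses of Lemma \ref{lem:slow} for a large $t_0$. Prescribe $e_i(t_0)=s\,y(t_0)$, with all other components of $x(t_0)$ equal to zero. The two lemmas give the lower bound for small $s>0$. The growth bound gives $\|x(0)\|\le e^{Ct_0}s$.
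\end{proof}

\begin{theorem}\label{thm:tree}
Consider the closed loop \eqref{eq:loop} under Assumptions \ref{ass:graph} and \ref{ass:des}.
\begin{enumerate}
\item[(a)] If the desired formation is not cumulatively exciting, then for any positive gains there are solutions with arbitrarily small initial error that do not tend to zero.
\item[(b)] Let $k_{p_i}<m_ik_{d_i}^2$ for all followers. If the structure is minimal, then the origin is GAS if and only if the desired formation is cumulatively exciting. The same equivalence holds if, for some $n_0$, the followers $i\le n_0$ have one neighbor each and $M_i$ is PE for all $i>n_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A nonnegative integrable Lipschitz function tends to zero, so Lemma \ref{lem:lower} applies.

(b) Necessity is (a), and the minimal case is $n_0=n$. Assume cumulative excitation. For $i\le n_0$ with $\mathcal N_i=\{j\}$, \eqref{eq:delta} gives $\delta_i=0$ if $j=1$, and $\delta_i=a_j\|\nu_j\|$ otherwise. By Lemma \ref{lem:strict} and induction,
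\[
\sup_{t\ge0}V_i+\int_0^\infty\|\nu_i\|^2\le C\|x(0)\|^2\quad\text{and}\quad V_i(t)\to0\qquad(i\le n_0).
\]
Choose $T$ so that $\mu_i\ge\underline\mu>0$ for all $i>n_0$. Let $i>n_0$, and suppose that the subsystem of the preceding agents is GAS. By \eqref{eq:step}, $X_k=V_i(kT)$ satisfies
\[
X_{k+1}\le X_k-c_0\underline\mu\min\{X_k,1\}+\Delta_k,\qquad \Delta_k=C\int_{kT}^{(k+1)T}\delta_i^2 .
\]
Fix $\epsilon\in(0,1]$. As long as $\Delta_k\le c_0\underline\mu\epsilon/2$, the interval $[0,\epsilon]$ is invariant for $X_k$, and outside it $X_k$ drops by at least $c_0\underline\mu\epsilon/2$ per step. By \eqref{eq:delta}, the condition on $\Delta_k$ holds for all large $k$, and for all $k$ if $x(0)$ is small. Since \eqref{eq:diss} controls $V_i$ between sampling times, the subsystem that includes follower $i$ is GAS. Induction completes the proof.
\end{proof}

\begin{remark}
Suppose that every follower $i\ge3$ has two uniformly non-collinear desired bearings, as in an LFF formation. Then Lemma \ref{lem:mu} allows $n_0=2$, and the single condition $\int_0^\infty\mu_2=\infty$ decides whether shape and scale are recovered.
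\end{remark}

A follower with several neighbors also reacts to the differences between their position errors, and these need not be square integrable. This changes the threshold.

\begin{theorem}\label{thm:general}
Consider \eqref{eq:loop} under Assumptions \ref{ass:graph} and \ref{ass:des}, with $k_{p_i}<m_ik_{d_i}^2$ for all followers.
\begin{enumerate}
\item[(a)] There is $K$, depending only on the graph, the gains, $r$ and $T$, such that the origin is GAS whenever $\liminf_{t\to\infty}t\mu_i(t)>K$ for all followers.
\item[(b)] If the structure is not minimal, there is a smooth desired formation with $\liminf_{t\to\infty}t\mu_i(t)>0$ for all followers, for which arbitrarily small initial errors lead to unbounded solutions. Its velocities and accelerations are bounded, and its diameter grows like $\sqrt t$.
\end{enumerate}
In particular, the origin is GAS for all cumulatively exciting formations if and only if the structure is minimal.
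\end{theorem}
\begin{proof}
(a) Take $c_0$ in \eqref{eq:step} common to all followers, and let $K=nT/c_0$. There is an integer $k_0\ge n$ such that $c_0\mu_i(kT)\ge n/k$ for all $i$ and all $k\ge k_0$. We show by induction that
\[
V_i(t)\le A_i(1+t)^{-(n+1-i)},
\]
where $A_i$ depends on the solution and $A_i=O(\|x(0)\|^2)$ as $x(0)\to0$. This implies GAS.

Put $\gamma=n+1-i\in[1,n-1]$. The induction hypothesis and \eqref{eq:delta} give $\delta_i^2\le A(1+t)^{-\gamma-1}$, with $A=C\sum_{2\le l<i}A_l$. Hence $V_i\to0$ by Lemma \ref{lem:strict}, and $X_k=V_i(kT)\le1$ from some $k_1\ge k_0$ on. For $k\ge k_1$, \eqref{eq:step} gives
\[
X_{k+1}\le\Big(1-\frac{\gamma+1}k\Big)X_k+CAk^{-\gamma-1},
\]
a recursion of the type studied by \citet{chung}. Let $B=\max\{CA,k_1^\gamma X_{k_1}\}$. If $X_k\le Bk^{-\gamma}$, then $X_{k+1}\le Bk^{-\gamma}(1-\gamma/k)\le B(k+1)^{-\gamma}$. So this bound holds for all $k\ge k_1$, and \eqref{eq:diss} and \eqref{eq:L2} cover the remaining times. For small $x(0)$, \eqref{eq:L2} gives $\sup V_i=O(\|x(0)\|^2)$. We may then take $k_1=k_0$, which yields $A_i=O(\|x(0)\|^2)$.

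(b) Scaling all positions preserves the closed loop, so we may take $r=1$. Choose $i$ with $m_i\ge2$. For a small $\epsilon>0$, put
\begin{equation}\label{eq:y}
L(t)=\sqrt{1+t},\qquad y(t)=\big(\cos(2\epsilon L),\ \sin(2\epsilon L),\ 0\big)^\top,
\end{equation}
so that $\|\dot y\|=\epsilon/L$. Define $p_j^*=j\,y-\iota_jL\hat n$, where $\iota_j=0$ for $j<i$, $\iota_i=1$, and $\iota_j=\iota_{\max\mathcal N_j}$ for $j>i$. All desired distances are at least $1$, and velocities and accelerations are bounded. Every follower other than $i$ has a desired bearing equal to $-y$. Follower $i$ has $p_{ij}^*=L\hat n-(i-j)y$, so $\rho(g^*_{ij},g^*_{il})\ge c/L$ for distinct neighbors $j,l$. Lemma \ref{lem:mu} gives $\liminf t\mu_j(t)>0$ for every follower $j$.

Let $k=\max\mathcal N_i\ge2$. Start with $e_k(0)=s\,y(0)$ and all other components of $x(0)$ zero. Then $e_j\equiv0$ for $j<k$, follower $k$ is unforced, and $M_k=\pi_y$. Lemma \ref{lem:slow} applies with $\eta=\epsilon^2/(1+t)$. For a fixed small $\epsilon$ and all small $s>0$, it gives
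\begin{equation}\label{eq:ek}
y^\top e_k\ge\tfrac s2(1+t)^{-1/4}.
\end{equation}
Suppose that $x$ is bounded, and let constants depend on the bound. Put $\bar\jmath=\av_jj<k$ and $P=\av_jp_{ij}^*$, the averages being over $\mathcal N_i$. Then $p_{ij}^*=P+(j-\bar\jmath)y$. Since $p_{ij}=L\hat n+O(1)$ and $y\perp\hat n$, for large $t$ we have
$y^\top f_{ij}=y^\top(e_i-e_j)+O(1/L)$. Also $p_{ij}^{*\top}f_{ij}\ge0$ by \eqref{eq:loop}. As $\av_j(j-\bar\jmath)=0$, it follows that
\[
P^\top f_i\ge-\av_j(j-\bar\jmath)\,y^\top f_{ij}\ge\frac{k-\bar\jmath}{m_i}\,y^\top e_k-\frac CL .
\]
The vector $P/L=\hat n-(i-\bar\jmath)y/L$ is bounded and has derivative $O(L^{-2})$. By \eqref{eq:zvw} and \eqref{eq:ek}, for large $t$,
\[
\frac d{dt}\,\frac{P^\top w_i}L\le-cs(1+t)^{-3/4}+C(1+t)^{-1}.
\]
Hence $P^\top w_i/L\to-\infty$, which contradicts boundedness. The last assertion of the theorem follows from (b) and Theorem \ref{thm:tree}.
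\end{proof}

Between PE and the critical level $1/t$, the errors decay as a stretched exponential.

\begin{proposition}\label{prop:rate}
In the setting of Theorem \ref{thm:general}, let $0<\alpha<1$ and $\liminf t^\alpha\mu_i(t)>0$ for all followers. There is $b>0$ such that every solution satisfies $\|x(t)\|\le\exp(-bt^{1-\alpha})$ for large $t$. If also $\limsup t^\alpha\mu_i(t)<\infty$ for some follower, then some solution satisfies $\|x(t)\|\ge\exp(-b't^{1-\alpha})$ for some $b'$ and all large $t$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:general}(a), eventually all $V_i\le1$. For large $k$, iterating \eqref{eq:step} from $\lceil k/2\rceil T$ to $kT$ gives
\[
V_i(kT)\le\exp(-ck^{1-\alpha})+C\int_{kT/2}^\infty\delta_i^2,
\]
where $c$ also depends on $\liminf t^\alpha\mu_i$. The upper bound follows by induction from \eqref{eq:delta} and \eqref{eq:diss}. The lower bound follows from Lemma \ref{lem:lower}.
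\end{proof}

\section{Examples}\label{sec:ex}
Consider first the pyramid simulated by \citet{tang21}. It has four agents with $\mathcal N_i=\{i-1\}$, and it rotates about $\hat n$ with no edge parallel to $\hat n$. For their choice $k_{d_i}=10$, condition \eqref{eq:old} requires $k_{p_i}<3.96$, while Theorem \ref{thm:gain} admits all $k_{p_i}\le100$.

Now let $k_{p_i}<100$, and let the angular speed be $(1+t)^{-\alpha/2}$ with $\alpha>0$. Then $\mu_i(t)$ is of exact order $t^{-\alpha}$. The lower bound comes from Lemma \ref{lem:mu}, and the upper bound from testing the windowed matrix on $g^*_{i,i-1}(t)$. By Theorem \ref{thm:tree}, the origin is GAS exactly when $\alpha\le1$, although none of these formations is bearing PE. For $1<\alpha\le2$ the pyramid makes infinitely many turns, and yet no positive constant gains in \eqref{eq:law} make the origin attractive.

The second example shows that, on some graphs, the divergence in Theorem \ref{thm:general}(b) also occurs for a formation of fixed shape and size.

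\begin{proposition}
Let $\mathcal N_2=\mathcal N_3=\{1\}$, $\mathcal N_4=\{2,3\}$ and $\kappa_i<1$ for all followers. With $y$ as in \eqref{eq:y} and $y_\perp=\hat n\times y$, let
\[
p_1^*=0,\qquad p_2^*=y_\perp,\qquad p_3^*=y_\perp+y,\qquad p_4^*=y_\perp-y .
\]
This formation is cumulatively exciting. For small $\epsilon$, arbitrarily small initial errors lead to unbounded solutions.
\end{proposition}
\begin{proof}
Lemma \ref{lem:mu} gives $\liminf t\mu_i>0$. Start with $e_2(0)=s\,y_\perp(0)$ and all other errors zero. Then $e_3\equiv0$, and for small $\epsilon$ and $s$, Lemma \ref{lem:slow} gives $y_\perp^\top e_2\ge\frac12\sqrt{V_2}\ge\frac s2(1+t)^{-1/4}$.

Suppose that $x$ is bounded, let constants depend on the bound, and consider follower 4. Both of its desired bearings equal $y$, so \eqref{eq:swap} gives $\|\pi_y(e_4-e_j)\|\le Cq$ for $j=2,3$. Taking the mean and the difference gives $\|\pi_yz\|+\sqrt{V_2}\le Cq$. In particular $\|\dot{\bar e}\|\le Cq$, and hence $\frac d{dt}\|\nu\|^2\le-a\|\nu\|^2+Cq^2$. Moreover $y^\top f=\av_j\,p_{4j}^{*\top}\Pi_{4j}p_{4j}^*/\|p_{4j}^*\|\ge q^2/2$, and $|\dot y^\top w|\le C(q+\|\nu\|)/L$. For a small $\lambda>0$, Young's inequality yields
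\[
\frac d{dt}\big(y^\top w+\lambda\|\nu\|^2\big)\le-cq^2+\frac C{L^2}\le-\frac{cs^2}{\sqrt{1+t}}+\frac C{1+t}.
\]
The integral of the right side tends to $-\infty$, which contradicts boundedness.
\end{proof}

\section{Conclusion}\label{sec:conc}
For the law \eqref{eq:law} under Assumptions \ref{ass:graph} and \ref{ass:des}, the gains that exponentially stabilize all bearing PE formations are exactly those with $k_{p_i}\le m_ik_{d_i}^2$. In the interior of this region, cumulative excitation characterizes global asymptotic stability on trees, while on all other leader-follower graphs the critical excitation level has order $1/t$. We have not determined the best constant $K$, the excitation needed for convergence at $k_{p_i}=m_ik_{d_i}^2$, or the graphs on which cumulative excitation suffices for all formations of bounded size. Proposition \ref{prop:sol} concerns point agents and gives no minimum clearance.

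\appendix
\section{Technical lemmas}
Fix a follower, and write $M$ and $\mu$ for its matrix and excitation level. For a locally Lipschitz path $y$ in $\mathbb S^2$, put
\[
\eta=\|\dot y\|^2+y^\top My=\|\dot y\|^2+\av_j\rho(y,g^*_{ij})^2 .
\]
The first lemma finds a slowly moving axis near which weakly exciting bearings lie. The second shows that an error along such an axis decays slowly.

\begin{lemma}\label{lem:axis}
There is a locally Lipschitz path $y:[T,\infty)\to\mathbb S^2$ such that $\int_{t'}^{t}\eta\le C\int_{t'-T}^{t}\mu$ for all $t\ge t'\ge T$. The finiteness of $\int_0^\infty\mu$ does not depend on $T$.
\end{lemma}
\begin{proof}
Let $h=T/3$. For $k\ge0$, let $t_k$ minimize $\mu$ on $[kh,(k+1)h]$, and let $y_k$ be a unit eigenvector associated with $\mu(t_k)$. Choose the signs so that the angle $\vartheta_k$ between $y_k$ and $y_{k+1}$ is at most $\pi/2$. By the triangle inequality for $\rho$, at every time,
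\[
\sin^2\vartheta_k\le2y_k^\top My_k+2y_{k+1}^\top My_{k+1}.
\]
The interval $J_k=[(k+2)h,(k+3)h]$ lies in both $[t_k,t_k+T]$ and $[t_{k+1},t_{k+1}+T]$. Integrating over it gives $\vartheta_k^2\le C(\mu(t_k)+\mu(t_{k+1}))$.

On $J_k$, let $y$ move from $y_k$ to $y_{k+1}$ along the shortest arc at constant speed. Then $\|\dot y\|=\vartheta_k/h$ and $y^\top My\le2y_k^\top My_k+2\vartheta_k^2$. Hence
\[
\int_{J_k}\eta\le C\big(\mu(t_k)+\mu(t_{k+1})\big)\le C\int_{kh}^{(k+2)h}\mu .
\]
Summing over the intervals $J_k$ that meet $(t',t)$ proves the first claim.

Let $\mu'$ be the level for another window $T'$. Testing its defining matrix on $y(t)$, and using $\|y(\tau)-y(t)\|^2\le T'\int_t^{t+T'}\|\dot y\|^2$ on the window, gives $\mu'(t)\le(2/T'+2T')\int_t^{t+T'}\eta$. So $\mu'$ is integrable whenever $\mu$ is.
\end{proof}

\begin{lemma}\label{lem:slow}
There are $\epsilon_0,C>0$, depending only on $a,\kappa,r$, with the following property. Let the follower be unforced, and let $y$ be a path with $\int_t^{t+1}\eta\le\epsilon_0$ for all $t\ge t_0$. Suppose that $\kappa\le1$ or $\int_{t_0}^\infty\eta<\infty$. For all small $s>0$, the solution with $z(t_0)=s\,y(t_0)$ and $\nu(t_0)=0$ satisfies
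\[
y^\top z\ge\tfrac12\sqrt V\ge\tfrac s2\exp\Big(-C\int_{t_0}^t\eta\Big),\qquad t\ge t_0 .
\]
\end{lemma}
\begin{proof}
The growth bound implies that $V$ never vanishes. Define
\[
U=\|\nu\|^2+\|\pi_yw\|^2+2\kappa\|\pi_yz\|^2,\qquad \psi=U/V .
\]
Then $U$ is equivalent to $\|\nu\|^2+\|\pi_yz\|^2$, and $\psi(t_0)=0$. We work on the maximal interval starting at $t_0$ on which $V\le V_0$ and $\psi\le\psi_0$. The small constants $V_0\le r^2/8$ and $\psi_0\le1$ are chosen below.

On this interval $\|z\|\le r/2$, so the bearings are defined and $\rho(g_{ij},g_{ij}^*)\le\|f_{ij}\|/r$. Therefore
\[
\|f_{ij}-\pi_yz\|\le\big(\|f_{ij}\|/r+\rho(g_{ij}^*,y)\big)\|z\| .
\]
Taking root mean squares over $j$ gives $q\le2\|\pi_yz\|+2\sqrt\eta\,\|z\|$, and then
\begin{equation}\label{eq:pert}
q^2\le C(U+\eta V),\qquad \|f-\pi_yz\|\le C\big(\sqrt{UV}+\sqrt{\eta V}\big).
\end{equation}

Differentiate $U$ using \eqref{eq:zvw} with $\dot{\bar e}=0$. With $y$ frozen and $f$ replaced by $\pi_yz$, the cross terms cancel and the derivative is $-2a\|\nu\|^2-2a\kappa\|\pi_yz\|^2$. The replacement causes an error of at most $C\sqrt U\|f-\pi_yz\|$. The motion of $y$ contributes $-2(y^\top w)(\dot y^\top w)-4\kappa(y^\top z)(\dot y^\top z)$, which is at most $C\sqrt{\eta UV}$ because $\dot y\perp y$. For $V_0$ small, \eqref{eq:pert} and Young's inequality thus give $\dot U\le-2cU+C\eta V$.

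By \eqref{eq:energy} with $\delta=0$, and by \eqref{eq:pert}, $|\dot V|\le C(\psi+\eta)V$. For $\psi_0$ small, it follows that
\[
\dot\psi\le-2c\psi+C\eta+C\psi(\psi+\eta)\le-c\psi+C\eta .
\]
Hence $\psi\le C\epsilon_0\le\psi_0/2$ for $\epsilon_0$ small, and $\int_{t_0}^t\psi\le C\int_{t_0}^t\eta$. Consequently
\[
\big|\ln(V(t)/s^2)\big|\le C\int_{t_0}^t\eta .
\]
For small $s$ we have $V\le V_0/2$ on the interval. This follows from the last estimate if $\eta$ is integrable, and from $\dot V=-2aD\le0$ if $\kappa\le1$. The interval is therefore $[t_0,\infty)$.

Finally $\sqrt V\le|y^\top z|+C\sqrt U$, so $|y^\top z|\ge\frac12\sqrt V$ if $\psi_0$ was chosen small enough. By continuity, $y^\top z$ keeps its initial positive sign.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sol}]
Let $\Pi_{ij}$ range over $\{\Pi:0\le\Pi\le I\}$ where $p_{ij}=0$. Then \eqref{eq:loop} becomes an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has local solutions through every point, in both time directions \citep[\S7]{filippov}. They extend to $[0,\infty)$ because $\|\dot x\|\le C\|x\|$, and measurable selection provides the matrices $\Pi_{ij}(t)$.

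The second claim follows from a volume argument in the manner of \citet{saari} and \citet{aizenman}. Call either of the two events in the statement a contact. The initial states with a contact at $t=0$ form a null set. Before the first contact the vector field is smooth in $x$, so the solution is unique. The flow is then injective, and by Liouville's formula its Jacobian determinant is $\exp(-3t\sum_ia_i)$.

Fix a ball of initial states and a horizon $H$. On $[0,H]$ the states remain in a fixed ball, and the relative positions and velocities are uniformly bounded. If the first contact occurs in $(kh,(k+1)h]\cap[0,H]$, then at time $kh$ some agent is within $O(h)$ of another agent or of the segment joining two others. In $\mathbb R^3$ such a neighborhood has volume $O(h^2)$. By Fubini's theorem, the corresponding states at time $kh$ have measure $O(h^2)$, uniformly in $k$. By the Jacobian formula, so do their initial states.

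Summing over the $O(1/h)$ values of $k$ shows that the initial states in the ball with a contact by time $H$ have outer measure $O(h)$. Let $h\to0$, and take a countable union over balls and horizons.
\end{proof}

\end{document}
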